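\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=25mm]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sn}{S^{\natural}}
\newcommand{\I}{\bm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\B}{\bm{B}}
\newcommand{\G}{\bm{G}}
\newcommand{\HH}{\bm{H}}
\newcommand{\V}{\bm{V}}
\newcommand{\W}{\bm{W}}
\newcommand{\Ph}{\bm{\Phi}}
\newcommand{\Th}{\bm{\Theta}}

\title{Sharp Worst-Case Load Thresholds for Memory-Limited Multi-Stage SPARC Decoders in Massive MIMO Unsourced Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

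\begin{document}
\maketitle

\begin{abstract}
Covariance-based decoding of a sparse regression code (SPARC) with $N$ codewords of length $D$ can resolve nearly $D^2$ active users. The one-step thresholding stage of You, Wang, Liang, Han and Bai is guaranteed only up to order $D/\log N$. We determine how much of this gap any decoder can close if it reads a random spherical codebook $t$ times in a fixed order, keeps $s$ bits of memory, and must succeed on every active set. The large-scale fading coefficients are known and arbitrary within $1\pm D^{-1/3}$. Suppose that $s\ge D^3$, $\log s=o(\log N)$, $\log N=D^{o(1)}$, and that there are enough antennas. For each fixed $t$, the largest decodable number of users is then
\[
(1+o(1))\,(2D)^{2^{1-t}}\Big(\frac{D^2}{2\log N}\Big)^{1-2^{1-t}}.
\]
This is $2D$ for one sweep and $D^{3/2}/\sqrt{\log N}$ for two. The converse allows unlimited computation, the exact covariance matrix, and $s$ bits of precomputed information about the codebook. Above the threshold, a shortlist of $\beta N$ codewords contains the worst active set with probability at most $\beta+o(1)$. A decoder with polynomial cost per codeword attains the threshold. For loads between $3D$ and $cD^2/\log^2N$, we also find the required number of sweeps to within one.
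\end{abstract}

\section{Introduction}

In unsourced random access (URA)~\cite{pol}, all devices share one codebook, and the base station (BS) reports which codewords were sent. We consider one section of a sparse regression code (SPARC) with codebook $\bm A=[\ba_1,\dots,\ba_N]\in\mathbb C^{D\times N}$, received by $M$ antennas over a block-fading channel. If $\Sn\subset[N]$ is the set of transmitted indices and $|\Sn|\le K$, the BS observes
\begin{equation}\label{eq:model}
\bm Y=\sum_{k\in\Sn}\sqrt{g_k}\,\ba_k\bm h_k^T+\bm Z\in\mathbb C^{D\times M}.
\end{equation}
Here $g_k$ is a large-scale fading coefficient (LSFC), the channels $\bm h_k\sim\mathcal{CN}(0,\I_M)$ are independent and unknown, and $\bm Z$ has independent $\mathcal{CN}(0,\sigma^2)$ entries.

Since $N$ is exponential in the number of bits per section, the main cost of decoding is going through the codebook. You, Wang, Liang, Han and Bai~\cite{you} proposed to do so only once. Their first stage thresholds the statistics $\mathcal Y_k=\ba_k^*\bm Y\bm Y^*\ba_k/M$, and their second stage runs a maximum-likelihood estimator on the surviving indices. For comparable LSFCs, they prove that the first stage keeps every active index when $K\le cD/\log(DN)$ and $M\ge C(K+\sigma^2)^2\log D$ \cite[Theorems 3 and 4]{you}. Their proof uses only the coherence of $\bm A$, so a single codebook serves every active set. They also point out that convex decoders, which support nearly $D^2$ users, lack guarantees after a small fixed number of iterations.

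This raises two questions. How far can a better first stage push the one-step guarantee? And how many users does each further stage add? We answer both for long random codebooks.

\subsection{Prior Work}

Fengler, Haghighatshoar, Jung and Caire~\cite{fhjc} showed that non-negative least squares handles every active set of size up to $D^2$ divided by a squared logarithm. The underlying restricted isometry property of centered Khatri--Rao products~\cite{fj} rests on~\cite{alpt}. Information-theoretic bounds for multi-antenna URA are given in~\cite{gao}. These results do not limit how often the codebook is read.

Among one-step rules, MUSIC recovers fewer than $D$ sources from the exact covariance; see~\cite{lbj}. Ramesh, Murthy and Tyagi~\cite{rmt} show that thresholding works beyond $D$ when every sample has its own independent sensing matrix, which is not the case in~\eqref{eq:model}. The active set method of~\cite{wang} alternates screening and estimation. It terminates after finitely many rounds, and after few rounds in experiments.

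Existing lower bounds concern other resources or narrower classes of algorithms. They cover first-order methods with a random signal in the proportional regime~\cite{cmw}, adaptive measurements~\cite{pw}, and memory when samples are streamed~\cite{ghps}. A quadratic gap in sample size between oblivious and adaptive models of $\ell_\infty$ sparse recovery appears in~\cite{cltz}. We know of no earlier lower bound on the number of sweeps needed for~\eqref{eq:model}.

\subsection{Contributions}

Put $\Lambda=\log N$ and define
\begin{equation}\label{eq:Kt}
K_\infty=\frac{D^2}{2\Lambda},\qquad K_1=2D,\qquad K_{t+1}=\sqrt{K_tK_\infty},
\end{equation}
so that $K_t=(2D)^{2^{1-t}}K_\infty^{1-2^{1-t}}$. Our results concern worst-case active sets, random spherical codebooks with $\Lambda=D^{o(1)}$, and known LSFCs within $1\pm D^{-1/3}$.
\begin{itemize}
\item No decoder with $t$ sweeps in a fixed order supports $(1+\varepsilon)K_t$ users, if $N$ exceeds a sufficiently large power of $D$ times its memory. It cannot even discard a constant fraction of the codebook safely (Theorem~\ref{thm:conv}). In this regime, the one-step guarantees of~\cite{you} can be improved by a factor of order $\log N$ and no more.
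\item For fixed $t$ and $M\gg(K+\sigma^2)^2$, a decoder with $D^3$ bits of memory supports $(1-\varepsilon)K_t$ users in $t$ sweeps (Theorem~\ref{thm:ach}).
\item Under both sets of conditions, and for $3D\le K\le cD^2/\Lambda^2$, the least number of sweeps is within one of $2+\log_2\frac{\log D}{\log(D^2/K)}$ (Theorem~\ref{thm:count}).
\end{itemize}

The converse rests on a hiding construction. Given any one codeword, about $2D$ others can be chosen so that the total covariance is almost independent of it. These can in turn be hidden behind about $K_2$ further codewords, and so on. Each sweep uncovers only one layer.

Several tools are borrowed. We use round elimination~\cite{nw,gm}, rejection sampling from a shared random list~\cite{hjmr}, and the removal of precomputed advice by repeating the game~\cite{cglq}. The decoder combines centering~\cite{fj}, successive cancellation~\cite{jb}, and a robust version of the covariance-fitting form of Capon's test~\cite{swl}. Its analysis uses a decoupling argument from~\cite{alpt}.

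Section~\ref{sec:pre} defines the decoders under study and Section~\ref{sec:alg} presents the algorithm. The theorems are stated in Section~\ref{sec:theory}, and their scope is discussed in Section~\ref{sec:disc}. Section~\ref{sec:concl} concludes, and the proofs are in the appendices.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\bx\|_0$ for the number of non-zero entries. For Hermitian matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product and $\preceq$ is the semidefinite order. Logarithms are natural unless marked. Limits are taken as $D\to\infty$, and inequalities are asserted for large $D$. The positive constants $c,C$ may change from line to line and may depend on $\varepsilon$. A Gaussian vector has law $\mu=\mathcal{CN}(0,\I_D)$.

\section{Preliminaries}\label{sec:pre}

\subsection{System Model}

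Throughout, $N\ge D^2$ and $\Lambda=D^{o(1)}$. The codewords are independent and uniform on the sphere of radius $\sqrt D$ in $\mathbb C^D$. The LSFC vector belongs to
\[
\mathcal G=[1-\eta,1+\eta]^N,\qquad \eta=D^{-1/3},
\]
and the decoder learns $g_k$ when it reads $\ba_k$. With $\bv_k=\sqrt{g_k}\,\ba_k$, the columns of $\bm Y$ are independent with law $\mathcal{CN}(0,\bm\Sigma)$, where
\[
\bm\Sigma=\sum_{k\in\Sn}\bv_k\bv_k^*+\sigma^2\I .
\]
The sample covariance is $\widehat{\bm\Sigma}=\bm Y\bm Y^*/M$. By $M=\infty$ we mean that the decoder is given $\bm\Sigma$ itself.

\subsection{Decoders with Few Sweeps}

\begin{definition}
A $(t,s)$-decoder has a state of $s$ bits and free access to $\bm Y$, the system parameters and a random seed. Its initial state is any function of $(\bm A,\bm g)$. In each of $t$ sweeps it reads $(\ba_k,g_k)$ for $k=1,\dots,N$ in this order, and updates its state after each index by an arbitrary measurable rule. It outputs a list $\hat S\subset[N]$ in one of two ways. A \emph{final} list is computed from the last state. An \emph{on-line} list is formed during the last sweep, by accepting or rejecting each index as it is read, and does not count towards the memory.
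\end{definition}

The rules are fixed before the codebook is drawn, and their running time is unrestricted. The examples below refer to finite-precision implementations.

\begin{example}
The first stage of~\cite{you} compares $\mathcal Y_k$ with a multiple of the average of all the $\mathcal Y_k$. That average can be computed from $N^{-1}\sum_k\ba_k\ba_k^*$, which may be stored in the initial state. This stage is therefore a one-sweep decoder with an on-line list.
\end{example}

\begin{example}
An iteration of iterative hard thresholding takes one sweep and stores only the current support with its codewords. Methods such as ISTA, FISTA and cyclic coordinate descent update each coordinate from its own past values, its codeword and a shared $D\times D$ matrix. Their $N$ coordinates need not be stored, because earlier sweeps can be replayed alongside the current one. Thus $t$ iterations take $O(t)$ sweeps and $O(tD^2)$ stored numbers.
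\end{example}

\section{The Proposed Multi-Stage Algorithm}\label{sec:alg}

The decoder stores a list $T$ of indices with their codewords, and an estimate $\hat S\subset T$. It forms the residual and the centered scores
\begin{equation}\label{eq:score}
\bm R=\widehat{\bm\Sigma}-\sigma^2\I-\sum_{l\in\hat S}\bv_l\bv_l^*,\qquad
z_j=\frac{\ba_j^*\bm R\ba_j-\tr\bm R}{D(D-1)} .
\end{equation}
Each of the first $t-1$ sweeps keeps the codewords whose score exceeds a low threshold $\theta$. Between sweeps, the stored list is used to remove most false alarms. If $\hat S$ has $n$ errors, with $D\ll n\ll D^2/\Lambda^2$, such a stage leaves at most about $n^2/K_\infty$ errors.

The last sweep uses positivity. Without noise or wrong cancellations, a missing active codeword satisfies $\bv_j\bv_j^*\preceq\bm R$. Very few inactive codewords do so when fewer than $2D$ users remain. To allow for wrong cancellations, we keep $j$ if
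\begin{equation}\label{eq:test}
\bv_j\bv_j^*\preceq\bm R+\sum_{l\in\hat S}\omega_l\bv_l\bv_l^*+\frac{\theta D}{2}\I
\quad\text{for some }\bm\omega\in[0,1]^{\hat S}\text{ with }\sum_l\omega_l\le\Lambda^2 .
\end{equation}
This is a semidefinite feasibility problem of size polynomial in $D$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{SPARC Decoding in $t$ Sweeps}\label{alg:main}
\KwIn{$\widehat{\bm\Sigma}$, $\sigma^2$, the number of sweeps $t$, and $\varepsilon\in(0,1)$.}
Set $\theta=\varepsilon/10$ and $T=\hat S=\emptyset$.\;
\For{$i=1,\dots,t$}{
 \lIf{$i<t$}{sweep the codebook and add to $T$ every $j\notin T$ with $z_j>\theta$}
 \lElse{sweep the codebook and add to $T$ every $j\notin T$ that satisfies \eqref{eq:test}}
 \emph{Refinement:} set $\hat S=\emptyset$. Repeat $\lceil2\log_2D\rceil+1$ times: recompute \eqref{eq:score} and set $\hat S\leftarrow\{j\in T:\one_{\hat S}(j)+z_j>1/2\}$.\;
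}
\KwOut{$\hat S$.}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

\subsection{A Converse for All Decoders with Few Sweeps}

\begin{theorem}\label{thm:conv}
For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $t$, $s$ and $\beta\in(0,1]$ depend on $D$, and suppose that
\[
N\ge(sD)^{C_\varepsilon}\qquad\text{and}\qquad K_t=o(K_\infty).
\]
Take any $M\le\infty$, any $\sigma^2\ge0$, and any $(t,s)$-decoder whose list always has at most $\beta N$ elements. With probability $1-o(1)$ over $\bm A$, there exist $\bm g\in\mathcal G$ and $\Sn$ with $|\Sn|\le(1+2\varepsilon)K_t$ such that
\[
\PP(\Sn\subset\hat S)\le\beta+o(1).
\]
The last probability is over the channels, the noise and the seed.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

The condition $K_t=o(K_\infty)$ holds for every fixed $t$. A decoder that aims at exact recovery may truncate its list at $D^2=o(N)$ elements, so its worst-case success probability is $o(1)$. The converse applies a fortiori when the LSFCs are unknown or range over a larger set.

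\subsection{Recovery Guarantees of Algorithm~\ref{alg:main}}

We say that a decoder \emph{supports $K$ users} if, with probability $1-o(1)$ over $\bm A$,
\[
\inf_{\bm g\in\mathcal G}\ \min_{|\Sn|\le K}\PP(\hat S=\Sn)\ge1-o(1).
\]

\begin{theorem}\label{thm:ach}
Fix $t\ge1$ and $\varepsilon\in(0,1)$. Let $K=(1-\varepsilon)K_t$ and $M/(K+\sigma^2)^2\to\infty$. Then Algorithm~\ref{alg:main} supports $K$ users. It can be run as a $(t,D^3)$-decoder, with time polynomial in $D$ per codeword and no precomputation.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

If $s\ge D^3$ and $\log s=o(\log N)$, both theorems apply for every $\varepsilon$. With enough antennas, the threshold is therefore $(1+o(1))K_t$. Its first values are
\[
K_1=2D,\qquad K_2=\frac{D^{3/2}}{\Lambda^{1/2}},\qquad K_3=\frac{D^{7/4}}{\sqrt2\,\Lambda^{3/4}} .
\]
The next result lets the number of sweeps grow with $D$.

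\begin{theorem}\label{thm:count}
There are universal constants $c_0,C_0>0$ such that the following holds. Suppose that $3D\le K\le c_0D^2/\Lambda^2$, $s\ge D^3$, $N\ge(sD)^{C_0}$ and $M/(K+\sigma^2)^2\to\infty$. Put
\[
\tau=\log_2\frac{\log D}{\log(D^2/K)} .
\]
Then Algorithm~\ref{alg:main} with $\varepsilon=1/2$ is a $(\lceil\tau\rceil+2,s)$-decoder that supports $K$ users. No $(\lfloor\tau\rfloor+1,s)$-decoder supports $K$ users.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

For instance, if $\Lambda$ is bounded by a power of $\log D$, the load $K=c_0D^2/\Lambda^2$ takes $(1+o(1))\log_2\log D$ sweeps.

\section{Discussions}\label{sec:disc}

The hard active sets depend on the codebook. Theorem~\ref{thm:conv} thus limits guarantees that hold for every active set, such as those obtained from coherence or restricted isometry. It makes no claim about messages drawn independently of the codebook. It also does not cover structured codebooks, or decoders that change the reading order between sweeps.

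The results are asymptotic, and the converse needs $N$ to be a large power of $D$. They do not predict performance at the sizes simulated in~\cite{you}, such as $D=120$ and $N=4096$. We report no simulations.

The converse uses the slack in $\mathcal G$ only to make the vectors $\bv_k$ exactly Gaussian. The same proofs therefore give all three theorems for an i.i.d.\ Gaussian codebook with unit LSFCs. For a spherical codebook with exactly equal LSFCs, we have proved achievability but not the converse.

\section{Conclusion}\label{sec:concl}

We have found the worst-case load that a memory-limited decoder can support with a given number of fixed-order sweeps, for long random codebooks and known, nearly equal LSFCs. One sweep supports $2D$ users. Each further sweep replaces the load by its geometric mean with $D^2/(2\log N)$. Algorithm~\ref{alg:main} uses the LSFCs for cancellation, and it remains open how many more sweeps are needed when they are unknown.

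\appendix

\section{Key Lemmas}

We use standard concentration inequalities~\cite{blm} and the following facts~\cite{ver,tv}. Let $\G$ have $k$ independent Gaussian columns, and put $\W=\G\G^*$.
\begin{enumerate}
\item[(G1)] $\|\G\|\le C(\sqrt D+\sqrt k+u)$ with probability at least $1-2e^{-u^2}$. If $k\ge2D$, then $\|\W-k\I\|\le C_1\sqrt{kD}$ and $\W\succeq cD\I$ with probability at least $1-e^{-cD}$, where $C_1$ is universal.
\item[(G2)] If $k>D$, then $\W$ has the Wishart density $\rho(\W)\propto(\det\W)^{k-D}e^{-\tr\W}\one\{\W\succ0\}$. For fixed $\bv\ne0$, the ratio $\|\bv\|^2/(\bv^*\W^{-1}\bv)$ has law $\mathrm{Gamma}(k-D+1)$. The matrix $\W^{-1/2}\G$ is independent of $\W$, and each of its columns has squared norm with law $\mathrm{Beta}(D,k-D)$.
\item[(G3)] If $\bw$ is Gaussian and $\HH$ is Hermitian with $\|\HH\|<1$, then $\E e^{\bw^*\HH\bw}=\det(\I-\HH)^{-1}$.
\item[(G4)] Let $D\chi_1,\dots,D\chi_N$ be i.i.d.\ $\mathrm{Gamma}(D)$ and independent of $\bm A$. Then the vectors $\sqrt{\chi_k}\ba_k$ are independent and Gaussian, and $\PP(\bm\chi\notin\mathcal G)\le2Ne^{-cD^{1/3}}=o(1)$.
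\end{enumerate}

\subsection{Hiding One Layer of Users}

The first lemma extracts a tuple with a prescribed joint law from independent samples.

\begin{lemma}\label{lem:select}
Let the probability measure $P$ have density $p$ with respect to $\mu^{\otimes k}$, and let $\bar p_j$ be the integral of $p$ over its $j$-th argument. Suppose that $P(p>\kappa\bar p_j)\le\delta$ for all $j$, and let $\kappa'>0$. Then a randomized rule selects $k$ out of $kn$ independent Gaussian vectors so that their joint law is within
\[
k\big(\delta+\kappa/\kappa'+e^{-n/\kappa'}\big)
\]
of $P$ in total variation.
\end{lemma}

\begin{proof}
Let $p_j$ be the conditional density, under $P$, of the $j$-th vector given the preceding ones. For any values of the other vectors, the event $E_j=\{p_j>\kappa'\}$ has $\mu$-measure at most $1/\kappa'$ in the $j$-th vector. Hence
\[
P(E_j)\le\delta+\kappa\int\bar p_j\one_{E_j}\,d\mu^{\otimes k}\le\delta+\kappa/\kappa'.
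\]
Split the samples into $k$ groups of size $n$. In group $j$, accept each sample with probability $\min(p_j/\kappa',1)$, computed from the earlier selections. Select the first accepted sample, or the first sample if none is accepted.

Put $\pi=\int\min(p_j,\kappa')\,d\mu\in(0,1]$. The selected vector has density at least
\[
\min(p_j,\kappa')\frac{1-(1-\pi/\kappa')^n}{\pi}\ge\min(p_j,\kappa')\,(1-e^{-n/\kappa'}).
\]
The joint density is therefore at least $(1-ke^{-n/\kappa'})p$ outside $\bigcup_jE_j$, which proves the lemma.
\end{proof}

Fix $\varepsilon\in(0,1)$. For $i\ge1$ put $k_i=\lceil(1+\varepsilon)K_i\rceil$, and let $Q_i$ be the law of $\W-k_i\I$ with $k=k_i$. Let $Q_0$ be the law of $\bw\bw^*$ for Gaussian $\bw$. Define the sets of Hermitian matrices
\begin{align*}
\mathcal B_0&=\{\bv\bv^*:\|\bv\|^2\le(1+\varepsilon)D\},\\
\mathcal B_i&=\{\B:\|\B\|_F^2\le(1+D^{-1/2})k_iD^2,\ \|\B\|\le C_1\sqrt{k_iD}\},\qquad i\ge1.
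\end{align*}
The variable $\|\W-k\I\|_F^2$ has mean $kD^2$. By the Gaussian Poincar\'e inequality, its variance is at most $C\,\E\|(\W-k\I)\G\|_F^2\le Ck^2D^2$ for $k\ge D$. Chebyshev's inequality and (G1) give
\begin{equation}\label{eq:typical}
Q_i(\mathcal B_i)\ge1-C/D\qquad(i\ge0).
\end{equation}

\begin{lemma}\label{lem:hide}
Let $N\ge D^{C_\varepsilon}$ with $C_\varepsilon$ large enough, and put $n=\lceil N^{1-\varepsilon/16}\rceil$. For every $i\ge1$ and $\B\in\mathcal B_{i-1}$, a randomized rule selects $\bw_1,\dots,\bw_{k_i}$ out of $k_in$ independent Gaussian vectors so that the law of
\[
\B+\sum_{j=1}^{k_i}\bw_j\bw_j^*-k_i\I
\]
is within $1/D$ of $Q_i$ in total variation.
\end{lemma}

\begin{proof}
Write $k=k_i$, so that $2D\le k\le D^2$. All estimates below are uniform in $i$ and $\B$.

\emph{Step 1: the target law.} Let $P$ be the law of $\G=[\bw_1,\dots,\bw_k]$ with density
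\[
p(\G)\propto\frac{\rho(\G\G^*+\B)}{\rho(\G\G^*)}
\]
with respect to $\mu^{\otimes k}$. Under $P$, the matrix $\W=\G\G^*+\B$ is Wishart conditioned on $\W\succ\B$. For an unconditioned Wishart matrix, the following bounds hold with probability $1-e^{-cD}$.
\begin{itemize}
\item If $i=1$, then $\B=\bv\bv^*$ and $k-D\ge(1+2\varepsilon)D$. By (G2), $\bv^*\W^{-1}\bv\le1-c$. Hence $\W-\B\succeq c\W\succeq c'D\I$.
\item If $i\ge2$, then $k\ge K_2=D^{3/2}/\sqrt\Lambda$, and $\|\W-\B-k\I\|\le2C_1\sqrt{kD}=o(k)$.
\end{itemize}
Thus the conditioning changes the law of $\W$ by at most $e^{-cD}$. It remains to sample approximately from $P$.

\emph{Step 2: one column given the others.} Fix $j$ and let $\V=\G\G^*-\bw_j\bw_j^*$. Since $p$ depends only on $\G\G^*$, the variable $u=\bw_j^*(\G\G^*)^{-1}\bw_j$ still has the beta law in (G2). So $u\le3D/(2k)\le3/4$ with probability $1-e^{-cD}$. Moreover, $\V\succeq(1-u)\G\G^*$ and $\|\bw_j\|^2\le u\|\G\G^*\|$. With $P$-probability $1-e^{-cD}$, we therefore have
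\begin{equation}\label{eq:V}
\V\succeq cD\I\quad\text{if }i=1,\qquad\qquad\|\V-k\I\|\le C\sqrt{kD}\quad\text{if }i\ge2.
\end{equation}
Fix the other columns so that \eqref{eq:V} holds. Then $\V$ and $\V+\B$ are positive definite. By the matrix determinant lemma, the conditional density of $\bw_j$ is $p/\bar p_j=e^{\phi}/Z(1)$, where
\[
\phi(\bw)=(k-D)\log\frac{1+\bw^*(\V+\B)^{-1}\bw}{1+\bw^*\V^{-1}\bw},\qquad Z(\lambda)=\int e^{\lambda\phi}\,d\mu .
\]
Put $\HH=(k-D)\big((\V+\B)^{-1}-\V^{-1}\big)$. Since $\log(1+x)$ is $1$-Lipschitz on $[0,\infty)$, we have $|\phi(\bw)|\le|\bw^*\HH\bw|$. We next bound the conditional probability that $p/\bar p_j$ exceeds $\kappa=N^{1-\varepsilon/8}$.

\emph{Step 3: the first layer.} If $i=1$, then $\phi\le0$. The matrix $-\HH$ has rank at most one and satisfies $0\preceq-\HH\preceq k\V^{-1}$. Jensen's inequality gives $\log Z(1)\ge\tr\HH\ge-C$. Hence $p/\bar p_j\le e^C\le\kappa$ for every $\bw_j$.

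\emph{Step 4: the other layers.} If $i\ge2$, write $\HH=-(k-D)(\V+\B)^{-1}\B\V^{-1}$. By \eqref{eq:V} and the identity $K_i^2=K_{i-1}K_\infty$,
\begin{equation}\label{eq:H}
\|\HH\|_F^2\le(1+o(1))\frac{k_{i-1}D^2}{k^2}\le\frac{(2+o(1))\Lambda}{1+\varepsilon},\qquad\|\HH\|\le C\sqrt{\Lambda/D}.
\end{equation}
Let $\HH'=\HH/(1+D/k)$ and $\Omega=\{\bw:|\|\bw\|^2-D|\le D^{7/8}\}$. Then $\mu(\Omega^c)\le2e^{-cD^{3/4}}$. On $\Omega$ we have $|\bw^*\HH\bw|\le C\sqrt{D\Lambda}$ and $\bw^*\V^{-1}\bw=(1+o(1))D/k$. As $D/k\le\sqrt{\Lambda/D}$, it follows that, uniformly on $\Omega$,
\[
\phi(\bw)=\frac{\bw^*\HH\bw}{1+\bw^*\V^{-1}\bw}+O\Big(\frac{D\Lambda}{k}\Big)=\bw^*\HH'\bw+o(\Lambda).
\]
Let $\lambda\in[1,2]$. Both $|\phi|$ and $|\bw^*\HH'\bw|$ are at most $\|\HH\|\|\bw\|^2$. By Cauchy--Schwarz and (G3), the set $\Omega^c$ contributes at most $\exp(C\sqrt{D\Lambda}-cD^{3/4})$ to each of $Z(\lambda)$ and $\int e^{\lambda\bw^*\HH'\bw}d\mu$. This is negligible, because the latter integral is at least $e^{\lambda\tr\HH'}\ge e^{-C\sqrt{D\Lambda}}$. Thus (G3) and \eqref{eq:H} give
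\[
\log Z(\lambda)=\lambda\tr\HH'+\tfrac12\lambda^2\|\HH'\|_F^2+o(\Lambda).
\]
Take $b=\varepsilon/2$, so that $(1+b)/(1+\varepsilon)\le1-\varepsilon/4$. By Markov's inequality, the conditional probability of $p>\kappa\bar p_j$ is at most
\[
\kappa^{-b}\frac{Z(1+b)}{Z(1)^{1+b}}\le\kappa^{-b}\exp\Big(\frac{b(1+b)\Lambda}{1+\varepsilon}+o(\Lambda)\Big)\le N^{-\varepsilon^2/16+o(1)} .
\]

\emph{Step 5: selection.} Lemma~\ref{lem:select} now applies with $\delta=N^{-\varepsilon^2/20}$ and $\kappa'=N^{1-\varepsilon/12}$. Together with Step 1, it gives a total variation error of at most $CD^2N^{-\varepsilon^2/24}$. This is at most $1/D$ when $C_\varepsilon$ is large.
\end{proof}

\subsection{Uniform Properties of the Codebook}

Let $d=\sqrt{D(D-1)}$ and $\Ph_j=(\ba_j\ba_j^*-\I)/d$. These matrices have trace zero and Frobenius norm one. For $\bx\in\mathbb R^N$, define
\[
\Ph(\bx)=\sum_lx_l\Ph_l,\qquad \mathcal I_j(\bx)=\sum_{l\ne j}x_l\langle\Ph_l,\Ph_j\rangle .
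\]
Let $f(n,\alpha)$ be the maximum of $|\{j:|\mathcal I_j(\bx)|\ge\alpha\}|$ over all $\bx\in[-1,1]^N$ with $\|\bx\|_0\le n$. It counts the scores that $n$ errors can disturb.

\begin{lemma}\label{lem:interf}
Fix $\alpha\in(0,1)$. The following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] $\|\sum_{j\in F}\ba_j\ba_j^*\|\le C(D+|F|\Lambda)$ for all $F\subset[N]$.
\item[(b)] $f(n,\alpha)\le C_\alpha(n^2\Lambda/D^2+n\Lambda/D)$ for all $n\le c_\alpha D^2/\Lambda^2$.
\item[(c)] $f(n,\alpha)\le(1+o(1))\,n^2/(\alpha^2K_\infty)$ if $n/D\to\infty$ and $n=o(D^2/\Lambda^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (G4), from (G1) with $u^2=2|F|\Lambda$, and from a union bound.

Let $\HH$ be Hermitian with trace zero, and let $|\lambda|\|\HH\|<1$. Jensen's inequality over $\chi_l$ and (G3) give
\[
\log\E e^{\lambda\ba_l^*\HH\ba_l}\le-\log\det(\I-\lambda\HH)\le\frac{\lambda^2\|\HH\|_F^2}{2(1-|\lambda|\|\HH\|)} .
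\]
Take $\bu,\bx\in\{0,\pm1\}^N$ with disjoint supports of sizes $f$ and $n$, and condition on the codewords in the support of $\bu$. Bernstein's inequality shows that, with probability at least $1-2e^{-y}$,
\begin{equation}\label{eq:bern}
|\langle\Ph(\bu),\Ph(\bx)\rangle|\le d^{-1}\big(\|\Ph(\bu)\|_F\sqrt{2ny}+\|\Ph(\bu)\|\,y\big).
\end{equation}
There are at most $(2N)^{n+f}$ such pairs. With $y=(n+f+1)\log(4N)$, the bound therefore holds for all pairs of all sizes, with probability $1-o(1)$. By convexity it extends to $\bx$ with entries in $[-1,1]$.

We also use decoupling. If $E$ is a uniformly random subset of $F$, then
\begin{equation}\label{eq:dec}
\sum_{j,l\in F,\ j\ne l}u_jx_l\langle\Ph_j,\Ph_l\rangle=4\,\E_E\langle\Ph(\bu_E),\Ph(\bx_{F\setminus E})\rangle ,
\end{equation}
where a subscript denotes restriction. Let $U_f$ be the largest value of $\|\Ph(\bu)\|_F$ over $\bu\in\{0,\pm1\}^N$ with $\|\bu\|_0\le f$. Equations \eqref{eq:bern} and \eqref{eq:dec} give $U_f^2\le f+CU_ff\Lambda/D$. With (a), we obtain for all such $\bu$
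\begin{equation}\label{eq:norms}
\|\Ph(\bu)\|_F\le\sqrt f+Cf\Lambda/D,\qquad\|\Ph(\bu)\|\le C(1+f\Lambda/D).
\end{equation}
For $f\le n\le D^2/\Lambda^2$, the right side of \eqref{eq:bern} is then at most $C\,\Gamma(n,f)$, where
\[
\Gamma(n,f)=\frac{n\sqrt{f\Lambda}}{D}+\frac{n\Lambda}{D}+\frac{nf\Lambda^2}{D^2}.
\]

Now let $\|\bx\|_0\le n$, and let $F$ consist of $f\le n$ indices with $|\mathcal I_j(\bx)|\ge\alpha$. Set $u_j=\operatorname{sign}\mathcal I_j(\bx)$ on $F$ and $u_j=0$ elsewhere. Summing over $F$ and using \eqref{eq:dec} gives
\begin{equation}\label{eq:count}
\alpha f\le\langle\Ph(\bu),\Ph(\bx_{F^c})\rangle+C\,\Gamma(f,f)\le C\,\Gamma(n,f).
\end{equation}
If $c_\alpha$ is small, the last term of $\Gamma(n,f)$ is absorbed by the left side. This gives the bound in (b) for $f$. That bound is $o(n)$, so there cannot be $n$ such indices, and the restriction $f\le n$ loses nothing.

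For (c), part (b) gives $f=o(n)$, and we may assume $f\ge n^2\Lambda/D^2$. Then $\Gamma(f,f)$, $n\Lambda/D$ and $nf\Lambda^2/D^2$ are all $o(f)$. Also $y\le(1+o(1))n\Lambda$, and $\|\Ph(\bu)\|_F\le(1+o(1))\sqrt f$ by \eqref{eq:norms}. The first inequality in \eqref{eq:count}, together with \eqref{eq:bern}, gives
\[
(\alpha-o(1))f\le(1+o(1))\,n\sqrt{2f\Lambda}/D ,
\]
which is (c).
\end{proof}

\begin{lemma}\label{lem:capon}
Fix $\varepsilon\in(0,1)$, and let $\theta=\varepsilon/10$ and $f_0=\lceil3\Lambda/\theta^4\rceil$. With probability $1-o(1)$, for every $E\subset[N]$ with $|E|\le(2-\varepsilon)D$, fewer than $f_0$ indices $j\notin E$ satisfy
\begin{equation}\label{eq:dom}
\ba_j\ba_j^*\preceq(1+\theta)\Big(\sum_{l\in E}\ba_l\ba_l^*+\theta D\I\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\bw_l=\sqrt{\chi_l}\ba_l$ as in (G4), and $\Th_E=(\sum_{l\in E}\bw_l\bw_l^*+\theta D\I)^{-1}$. When $\bm\chi\in\mathcal G$, relation \eqref{eq:dom} implies $\bw_j^*\Th_E\bw_j\le1+2\theta$.

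For $l\in E$ let $q_l=\bw_l^*\Th_{E\setminus\{l\}}\bw_l$. The Sherman--Morrison formula gives
\[
D=\sum_{l\in E}\frac{q_l}{1+q_l}+\theta D\tr\Th_E .
\]
Removing one vector changes the trace by at most $1/(\theta D)$, so $\E q_l\le m:=\E\tr\Th_E+1/(\theta D)$. By concavity,
\[
1\le(2-\varepsilon)\frac{m}{1+m}+\theta m .
\]
The right side increases with $m$. At $m=1+5\theta$ it is at most $1-\varepsilon/2+9\theta/2<1$. Hence $m>1+5\theta$.

As a function of $(\bw_l)_{l\in E}$, the trace of $\Th_E$ is a sum of $D$ terms $1/(x^2+\theta D)$ over singular values $x$, padded with zeros if necessary. It is thus Lipschitz with constant $\theta^{-3/2}/D$. Gaussian concentration gives $\tr\Th_E\ge1+4\theta$ with probability $1-e^{-cD^2}$.

Condition on such a matrix $\Th_E$. The variables $\bw_j^*\Th_E\bw_j$ with $j\notin E$ are independent weighted sums of exponential variables. Each is at most $1+2\theta$ with probability at most
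\[
\exp\big(-2\theta^2/\|\Th_E\|_F^2\big)\le e^{-2\theta^4D}.
\]
The probability that this happens for $f_0$ indices is at most $(Ne^{-2\theta^4D})^{f_0}\le N^{-3D}$. A union bound over the at most $N^{2D}$ sets $E$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Take $\bm g=\bm\chi$ as in (G4). Then $X=(\bv_1,\dots,\bv_N)$ consists of independent Gaussian vectors, it determines $(\bm A,\bm g)$, and $\bm g\in\mathcal G$ with probability $1-o(1)$.

The assumption $K_t=o(K_\infty)$ forces $t=O(\log\log D)$. It also gives $K_{i-1}/K_i=K_i/K_\infty=o(1)$ uniformly for $2\le i\le t$. Consequently
\begin{equation}\label{eq:size}
1+k_1+\dots+k_t\le(1+2\varepsilon)K_t .
\end{equation}

\subsection{The Hard Active Set}

Put $q=sD$ and $r=(sD)^4$, and let $n$ be as in Lemma~\ref{lem:hide}. Cut $[N]$ into consecutive blocks $0,1,\dots,t$. Block $i\ge1$ consists of $r$ \emph{cells} of $k_in$ indices each. Block $0$ consists of the remaining $r_0$ indices, each of which is a cell. If $C_\varepsilon$ is large, then $r_0=(1-o(1))N\ge r$. Let $X_i$ denote the vectors in block $i$.

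Choose a uniformly random cell $J_i$ in each block, independently. Set $S_0=\{J_0\}$ and $\B_0=\bv_{J_0}\bv_{J_0}^*$. For $i=1,\dots,t$, select $S_i$ from cell $J_i$ by the rule of Lemma~\ref{lem:hide} with $\B=\B_{i-1}$. If $\B_{i-1}\notin\mathcal B_{i-1}$, take the first $k_i$ indices of the cell instead. Then set
\[
\B_i=\B_{i-1}+\sum_{j\in S_i}\bv_j\bv_j^*-k_i\I .
\]
The active set is $\Sn=S_0\cup\dots\cup S_t$, whose size is bounded by \eqref{eq:size}. Its covariance matrix is $\bm\Sigma=\B_t+(k_1+\dots+k_t+\sigma^2)\I$.

Let $\mathcal V_i$ be the event that $\B_l\in\mathcal B_l$ for all $l<i$. Lemma~\ref{lem:hide} and \eqref{eq:typical} give
\begin{equation}\label{eq:valid}
\PP(\mathcal V_t)\ge1-Ct/D .
\end{equation}

\subsection{Each Sweep Uncovers One Layer}

In \emph{game $i$}, player $l$ holds $X_l$ for $0\le l\le i$. All players see $\B_i$ and a common random seed. There are $i$ rounds. In each round, players $0,1,\dots,i$ in turn write $s$ bits on a public board.

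A list of at most $\beta N$ indices is produced in one of two ways. A final list is computed from the board, $\B_i$ and the seed. An on-line list, allowed for $i\ge1$, is computed by player $0$ at its last turn. The players win if $\mathcal V_i$ holds and $J_0$ is in the list.

A $(t,s)$-decoder with a fixed initial state gives a strategy for game $t$. The players generate $\bm Y$ from $\B_t$ and the seed. Each of them runs the decoder on its block and writes down the resulting state. For an on-line list, only the part in block $0$ matters.

The induction requires more general inputs. We say that the blocks have \emph{deficiency at most $h$} if they are independent and the following holds. After at most $q$ specified cells are deleted from each block, the joint law of the remaining cells has relative entropy at most $h$ with respect to the Gaussian law. The cells $J_l$ and the coins of the selection rules are always drawn afresh. Put $\zeta(h)=q/r+\sqrt{h/r}$.

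\begin{lemma}\label{lem:round}
If $X_0,\dots,X_i$ have deficiency at most $h$, then every strategy wins game $i$ with probability at most
\[
\frac{\beta N}{r_0}+\frac iD+(i+1)\,\zeta(h+i^2s).
\]
\end{lemma}

\begin{proof}
Relative entropy with respect to a product measure is superadditive. By Pinsker's and Jensen's inequalities, the total variation distance of a cell from the Gaussian law, averaged over the cells of any one block, is therefore at most $\zeta(h)$.

For $i=0$, the list depends only on $\bv_{J_0}$ and the seed. The law of $(J_0,\bv_{J_0})$ is within $\zeta(h)$ of a product law with $J_0$ uniform. This proves the bound.

Let $i\ge1$, and let $\mathcal L$ denote all the variables $X_l,J_l,\B_l$ with $l<i$. The pair $(X_i,\B_i)$ depends on $\mathcal L$ only through $\B_{i-1}$. We may thus generate $\mathcal L$ first, then $\B_i$, and finally $X_i$ from its conditional law $\mathsf K(\cdot\mid\B_{i-1},\B_i)$. Fix a version of this kernel that is defined for all arguments.

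On $\mathcal V_i$, Lemma~\ref{lem:hide} shows that the law of $\B_i$ given $\mathcal L$ is within $1/D+\zeta(h)$ of $Q_i$. Modify the experiment by drawing $\B_i\sim Q_i$ independently of $\mathcal L$, and then $X_i$ from $\mathsf K$. Since winning requires $\mathcal V_i$, the winning probability changes by at most
\begin{equation}\label{eq:loss}
1/D+\zeta(h).
\end{equation}

In the modified experiment, fix $\B_i$ and the seed. If $i=1$ and the list is on-line, it is independent of $J_0$. It then contains $J_0$ with probability at most $\beta N/r_0$, and we are done.

Otherwise, let $\Pi$ be the first-round messages of players $0,\dots,i-1$. It is a function of $X_0,\dots,X_{i-1}$ alone. Each of its values specifies a product of events, one for each block. Given $\Pi$, these blocks are therefore still independent, and their cell choices and selection coins are still fresh.

Let $h_\Pi$ be the conditional relative entropy of their undeleted cells. Conditioning increases relative entropy, on average, by the mutual information with $\Pi$. Hence $\E h_\Pi\le h+is$.

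Given $\Pi$, the rest of the interaction is a strategy for game $i-1$. Indeed, players who see $\B_{i-1}$ can draw $X_i$ from $\mathsf K$ with a new common seed. They can then compute every message of player $i$ themselves, and $i-1$ rounds remain. By induction and the concavity of $\zeta$, the modified experiment is won with probability at most
\[
\frac{\beta N}{r_0}+\frac{i-1}{D}+i\,\zeta\big(h+is+(i-1)^2s\big).
\]
Adding \eqref{eq:loss} and using $i+(i-1)^2\le i^2$ completes the induction.
\end{proof}

\subsection{Precomputation Does Not Help}

For a fixed initial state $z\in\{0,1\}^s$, let $p_z(X)$ be the probability of winning game $t$ given $X$. Play the game $q$ times with the same $X$, using independent cells, coins and seeds. All plays are won with probability $\E\,p_z(X)^q$.

Before a given play, condition on the past in two steps. First condition on the cells used so far, their contents, and the earlier coins and seeds. This fixes at most $q$ cells in each block, as well as all earlier matrices $\B_l$. The other cells remain independent and Gaussian.

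Next condition on the earlier boards. For on-line lists, also condition on one bit per play that says whether $J_0$ was listed. Given the board and the first conditioning, this bit is a function of $X_0$. The outcomes of all earlier plays are now determined.

The second conditioning is on a product of events, so the blocks remain independent. If the conditioning event has probability $\pi'$, the deficiency is at most $\log(1/\pi')$. There are at most $2^{q(t(t+1)s+1)}$ possible events. Except with probability $e^{-qD}$, the deficiency is therefore at most
\[
q\big(t(t+1)s+1\big)+qD\le2(sD)^2 .
\]
In that case Lemma~\ref{lem:round} bounds the conditional probability of winning the next play by
\[
\pi:=\frac{\beta N}{r_0}+\frac tD+(t+1)\,\zeta\big(3(sD)^2\big)=\beta+o(1).
\]
It follows that $\E\,p_z(X)^q\le\pi^q+qe^{-qD}$.

Put $\xi=D^{-1/2}$. Since $\pi\le2$ and $q=sD$, Markov's inequality and a union bound give
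\[
\PP\Big(\max_zp_z(X)>\pi+\xi\Big)\le2^s\Big((1+\xi/2)^{-q}+qe^{-qD}\xi^{-q}\Big)=o(1).
\]
By \eqref{eq:valid}, we also have $\PP(\mathcal V_t^c\mid X)\le\xi$ with probability $1-o(1)$. Hence, with probability $1-o(1)$ over $X$, we have $\bm g\in\mathcal G$ and, for every initial state,
\[
\PP(\Sn\subset\hat S\mid X)\le\pi+2\xi=\beta+o(1).
\]
The left side is an average over active sets that satisfy \eqref{eq:size}, so one of them obeys the same bound. By Fubini's theorem, suitable $\bm g$ and $\Sn$ exist with probability $1-o(1)$ over $\bm A$. \qed

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

Assume that $\bm A$ satisfies Lemma~\ref{lem:capon}, and Lemma~\ref{lem:interf} for $\alpha=\theta/2$ and $\alpha=1-2\theta$. Let
\[
\psi(n)=C_{\theta/2}\big(n^2\Lambda/D^2+n\Lambda/D\big).
\]
Since $K=o(D^2/\Lambda^2)$, we have
\begin{equation}\label{eq:psi}
f(n,\theta/2)\le\psi(n)\le n/2\qquad\text{for all }n\le2K .
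\end{equation}
The sampling error $\bm\Delta=\widehat{\bm\Sigma}-\bm\Sigma$ satisfies $\E\|\bm\Delta\|_F^2=(\tr\bm\Sigma)^2/M=o(D^2)$. Thus $\|\bm\Delta\|_F=o(D)$ with probability $1-o(1)$, uniformly in $\bm g$ and $\Sn$. On this event the rest of the proof is deterministic.

An \emph{error} is an index in the symmetric difference of $\Sn$ and $\hat S$. For any $\hat S$, put $x_l=g_l(\one_{\Sn}(l)-\one_{\hat S}(l))/(1+\eta)$, so that $\|\bx\|_0$ is the number of errors. As $z_j=\langle\bm R,\Ph_j\rangle/d$ and $\tr\Ph_j=0$, we have, uniformly in $j$,
\begin{equation}\label{eq:z}
z_j=\one_{\Sn}(j)-\one_{\hat S}(j)+(1+\eta)\,\mathcal I_j(\bx)+o(1).
\end{equation}

\emph{Refinement.} Let $m=|\Sn\setminus T|$. By \eqref{eq:z}, an index in $T$ is misclassified only if $|\mathcal I_j(\bx)|\ge\theta/2$. One repetition therefore turns $n\le2K$ errors into at most $m+\psi(n)\le m+n/2\le2K$ errors. Refinement starts with at most $K<D^2$ errors, so at most $2m$ remain after $\lceil2\log_2D\rceil$ repetitions. After the last repetition,
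\begin{equation}\label{eq:refine}
\text{there are $m$ errors outside $T$ and at most $\psi(2m)$ errors inside $T$.}
\end{equation}

\emph{Thresholding sweeps.} Suppose that $i\ge2$ sweeps remain and that there are at most $n=(1-\varepsilon)K_i$ errors. This holds initially with $i=t$. An inactive index enters $T$ only if $|\mathcal I_j(\bx)|\ge\theta/2$, so at most $\psi(n)\le K$ of them enter. An active index stays outside $T$ only if $|\mathcal I_j(\bx)|\ge1-2\theta$. By Lemma~\ref{lem:interf}(c), after the sweep
\[
m\le(1+o(1))\frac{(1-\varepsilon)^2K_i^2}{(1-2\theta)^2K_\infty}=(1+o(1))\frac{(1-\varepsilon)^2}{(1-2\theta)^2}K_{i-1}.
\]
We have $(1-2\theta)^2>1-\varepsilon$ and $\psi(2m)=o(m)$. By \eqref{eq:refine}, refinement leaves at most $(1-\varepsilon)K_{i-1}$ errors. By induction, the last sweep starts with
\begin{equation}\label{eq:last}
|\Sn\setminus\hat S|\le2(1-\varepsilon)D,\qquad|\hat S\setminus\Sn|\le\psi(4D)=O(\Lambda).
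\end{equation}

\emph{The last sweep.} Every active $j\notin T$ satisfies \eqref{eq:test}, with $\bm\omega$ equal to the indicator of $\hat S\setminus\Sn$. Thus $m=0$ after this sweep.

Suppose that an inactive $j\notin T$ satisfies \eqref{eq:test}, and let $F_j=\{l\in\hat S:\omega_l\ge1/\Lambda\}$. Then $|F_j|\le\Lambda^3$. The remaining weights, multiplied by $\Lambda$, form a convex combination of indicators of sets of size at most $\lceil\Lambda^3\rceil$. By Lemma~\ref{lem:interf}(a), their contribution to \eqref{eq:test} has operator norm at most $C(D+\Lambda^4)/\Lambda=o(D)$. Since $\bm R\preceq\sum_{l\in\Sn\setminus\hat S}\bv_l\bv_l^*+o(D)\I$, relation \eqref{eq:dom} holds for every $E\supset(\Sn\setminus\hat S)\cup F_j$.

If there were $f_0$ such indices, let $E$ be the union of $\Sn\setminus\hat S$ and their sets $F_j$. It contains none of them, and by \eqref{eq:last} its size is at most $2(1-\varepsilon)D+f_0\Lambda^3\le(2-\varepsilon)D$. This contradicts Lemma~\ref{lem:capon}. So fewer than $f_0$ inactive indices enter $T$. The final refinement returns $\Sn$, by \eqref{eq:refine} with $m=0$.

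\emph{Memory and time.} At all times $|T|\le(t+1)K$, and the decoder may stop if this bound is violated. Rounding the stored entries to accuracy $D^{-10}$ changes the scores and the matrices in \eqref{eq:test} by $o(1)$, which the argument tolerates. The memory is thus $O(tKD\log D)=o(D^3)$ bits. The argument also tolerates an additive error $o(D)\I$ in \eqref{eq:test}, so the test can be carried out in time polynomial in $D$. \qed

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}

Note that $K=D^{2-2^{-\tau}}$ and $0<\tau=O(\log\log D)$.

For the converse, let $t=\lfloor\tau\rfloor+1$ and $p=2^{1-t}\ge2^{-\tau}$. If $t=1$, then $K_t=2D\le2K/3$. If $t\ge2$, then $p\le1/2$ and
\[
K_t=2^pD^{2-p}(2\Lambda)^{p-1}\le K/\sqrt\Lambda .
\]
In both cases $\frac32K_t\le K=o(K_\infty)$, so Theorem~\ref{thm:conv} applies with $\varepsilon=1/4$.

For achievability, take $\varepsilon=1/2$. If $c_0$ is small, \eqref{eq:psi} still holds, and so do \eqref{eq:z} and \eqref{eq:refine}. A thresholding sweep that starts with $n\le K$ errors misses at most $\psi(n)$ active indices. After refinement, at most $2\psi(n)\le n$ errors remain.

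For $n\ge D$ we have $2\psi(n)\le C_2n^2\Lambda/D^2$, with a universal $C_2\ge1$. Put $y=C_2n\Lambda/D^2$. While $n\ge D$, each stage replaces $y$ by at most $y^2$. Initially
\[
y\le C_2K\Lambda/D^2\le C_2\sqrt{c_0}\,(K/D^2)^{1/2}\le(K/D^2)^{1/2}
\]
if $c_0$ is small. If more than $D$ errors remained after $\lceil\tau\rceil+1$ stages, we would have
\[
1/D<y\le(K/D^2)^{2^{\tau}}=1/D,
\]
a contradiction. Hence \eqref{eq:last} holds before sweep $\lceil\tau\rceil+2$. The analysis of the last sweep and the memory bound in Appendix~\ref{app:ach} apply unchanged. \qed

\end{document}
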